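# Superlinear Convergence of Trust Region Secant Methods Without Updates at Rejected Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical proofs of superlinear convergence for trust region secant methods require the Hessian approximation to be updated at rejected steps. This paper studies the more common method, which updates only at accepted steps. Suppose that the objective is twice continuously differentiable and uniformly convex, with a Lipschitz continuous Hessian near the minimizer. We prove that with exact or nearly exact trust region steps, the BFGS method and every method in the convex Broyden class bounded away from DFP converge q-superlinearly and reject only finitely many steps. The starting point and the positive definite initial matrix are arbitrary, and nothing is assumed about the later matrices. For BFGS the same holds with dogleg and two-dimensional subspace steps. In contrast, we construct strictly convex quadratics on which convergence is only linear for the symmetric rank-one (SR1) update with exact steps and, for certain radius factors, for BFGS with truncated conjugate gradient steps. A random radius reduction factor almost surely restores q-superlinear convergence for BFGS. For SR1 it gives r-superlinear convergence of the accepted iterates, provided the matrices are bounded and the usual denominator test always holds.

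**Key words.** quasi-Newton method, trust region method, BFGS update, symmetric rank-one update, superlinear convergence

**AMS subject classifications.** 65K05, 90C53

## 1. Introduction.

Secant methods are globalized in practice either by a line search or by a trust region, but the theory of the two approaches is very uneven. With a line search, the BFGS method has long been known to converge globally and superlinearly on uniformly convex problems. With a trust region there is an additional obstacle. A rejected step reduces the radius, and in the usual implementation it contributes nothing to the Hessian approximation. This paper shows that the obstacle is harmless for BFGS with several standard step computations, and that it is real for SR1.

Consider the problem

$$\text{minimize } f(x),\quad x\in R^n. \tag{1.1}$$

Let $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$, and $y_k=g_{k+1}-g_k$. The restricted Broyden class of updates is

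$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k}+\phi_k(s_k^TB_ks_k)v_kv_k^T,\qquad v_k=\frac{y_k}{y_k^Ts_k}-\frac{B_ks_k}{s_k^TB_ks_k}, \tag{1.2}$$

where $0\le\phi_k\le\bar\phi<1$. The choice $\phi_k=0$ is BFGS, and the excluded value $\phi_k=1$ is DFP. If $y_k^Ts_k\le0$ we set $B_{k+1}=B_k$, so that positive definiteness is always preserved. The SR1 update is

$$B_{k+1}=B_k+\frac{(y_k-B_ks_k)(y_k-B_ks_k)^T}{s_k^T(y_k-B_ks_k)}, \tag{1.3}$$

with $B_{k+1}=B_k$ when $y_k=B_ks_k$. It is skipped unless, for a fixed $r\in(0,1)$,

$$|s_k^T(y_k-B_ks_k)|\ge r\|s_k\|\,\|y_k-B_ks_k\|. \tag{1.4}$$

For line search methods on uniformly convex functions, global and q-superlinear convergence was proved by Powell [1976] for BFGS and by Byrd, Nocedal, and Yuan [1987] for the class (1.2). Explicit rates for BFGS are given by Jin, Jiang, and Mokhtari [2024] and Rodomanov [2024]. Global convergence of the BFGS trust region method on such functions follows from Powell [1984], because $\|B_k\|$ grows at most linearly. That argument does not give a superlinear rate. Gertz [2004] studies a variant that adds a Wolfe line search to the trust region iteration.

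Byrd, Khalfan, and Schnabel [1996] proved $(n+1)$-step q-superlinear convergence of an SR1 trust region method, assuming (1.4) and bounded matrices. Their algorithm evaluates the gradient and updates the matrix at every trial point. They point out that the analyses of Powell [1970, 1975] and Khalfan [1989] have the same feature, and they explain why it appears to be needed. Without it, an error in $B_k$ that shows up only along rejected steps may never be corrected, and it may keep the radius too small for a full step. The same reasoning is given by Nocedal and Wright [2006, §6.2].

The difficulty disappears if $B_k$ converges to the true Hessian, as it does in Conn, Gould, and Toint [1991] under uniform linear independence of the steps. It also disappears if the condition of Dennis and Moré [1974] is assumed along all trial steps, as in the recent analysis of Rieussec and Bastin [2026]. Following Byrd, Khalfan, and Schnabel, we use the term *limited updating* for updating at accepted steps only. We know of no earlier proof of superlinear convergence with limited updating that avoids assumptions of these kinds, and of no earlier counterexample.

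In §2 we prove the trust region counterpart of the theorems of Powell [1976] and Byrd, Nocedal, and Yuan [1987], with limited updating (Theorem 2.8). The main idea is to judge a trial step by the later history of the run. Certain trial steps at iteration $k$ are, up to a small error, linear combinations of the accepted steps $s_k,s_{k+1},\dots$ with coefficients in $[0,1]$. Since $B_k$ changes slowly and is accurate along the accepted steps, it is already accurate along those trial steps, and they cannot be rejected.

In §3 we show that the conclusion depends on both the update and the step computation. In particular, the theorem of Byrd, Khalfan, and Schnabel [1996] becomes false under limited updating. In §4 we analyze a random reduction factor, which addresses both failures without evaluating gradients at rejected points.

Throughout, $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces. The letters $c$ and $C$ denote positive constants that are independent of the iteration number and may change from line to line.

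## 2. Convergence results.

For a trial step $s$ at $x_k$ define

$$\mathrm{pred}_k(s)=-g_k^Ts-\tfrac12s^TB_ks,\qquad \mathrm{ared}_k(s)=f(x_k)-f(x_k+s),\qquad \rho_k(s)=\frac{\mathrm{ared}_k(s)}{\mathrm{pred}_k(s)}.$$

The trust region subproblem is

$$\text{maximize } \mathrm{pred}_k(s)\quad\text{subject to } \|s\|\le\Delta. \tag{2.1}$$

The following algorithm has the acceptance test and radius rule of Byrd, Khalfan, and Schnabel [1996], but it uses limited updating. The index $k$ counts accepted steps.

**ALGORITHM 2.1.**

0) Given are $x_0$, a symmetric $B_0$, a radius $\bar\Delta_0>0$, and constants $\eta\in(0,0.1)$ and $0<\tau_1<1<\tau_2$. Set $k=0$.
1) If $g_k=0$, stop. Otherwise set $\Delta=\bar\Delta_k$.
2) Compute a trial step $s$ for (2.1).
3) If $\rho_k(s)\le\eta$, reject $s$, replace $\Delta$ by $\tau_1\Delta$, and return to Step 2.
4) Set $s_k=s$, $\Delta_k=\Delta$, and $x_{k+1}=x_k+s_k$.
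5) If $\rho_k(s_k)>0.75$ and $\|s_k\|\ge0.8\Delta_k$, set $\bar\Delta_{k+1}=\tau_2\Delta_k$. If $\rho_k(s_k)<0.1$, set $\bar\Delta_{k+1}=\tau_1\Delta_k$. In all other cases set $\bar\Delta_{k+1}=\Delta_k$.
6) Compute $B_{k+1}$ from $B_k$, $s_k$, and $y_k$. Increase $k$ by one and return to Step 1.

We consider only runs that do not stop. In this section every $B_k$ is positive definite. We write

$$p_k(\lambda)=-(B_k+\lambda I)^{-1}g_k,$$

so that $p_k(0)$ is the full secant step, and we omit $k$ when a single iteration is discussed. A run uses one of the following rules in Step 2.

**(H)** *Exact or nearly exact ("hook") step* (see Moré and Sorensen [1983]). Take $s=p(\lambda)$ with $\lambda\ge0$ and $\|s\|\le\Delta$, such that $\|s\|\ge\theta\Delta$ if $\lambda>0$. Here $\theta$ is a constant with $\max\{0.8,\tau_1,1/\tau_2\}\le\theta\le1$. The value $\theta=1$ gives the exact solution of (2.1). The multiplier of $s_k$ is denoted by $\lambda_k$.

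**(D)** *Dogleg step.* Follow the polygon with vertices $0$, $-(\|g\|^2/g^TBg)g$, $\zeta p(0)$, $p(0)$ until it ends or reaches norm $\Delta$. Here either $\zeta=1$ (Powell [1970]) or $\zeta=0.2+0.8\|g\|^4/(g^TBg\;g^TB^{-1}g)$ (Dennis and Mei [1979]).

**(S)** *Subspace step* (Byrd, Schnabel, and Shultz [1988]). Solve (2.1) over $\mathrm{span}\{g,p(0)\}$.

**(T)** *Truncated conjugate gradient step* (Toint [1981], Steihaug [1983]). Follow the polygon through the conjugate gradient iterates for $Bs=-g$, starting at $0$. Stop on reaching norm $\Delta$ or an iterate with $\|g+Bs\|\le\chi(\|g\|)\|g\|$. Here $0\le\chi\le\frac12$, and $\chi(t)\to0$ as $t\to0$.

As is well known, both $\|s\|$ and $\mathrm{pred}(s)$ increase along the polygons in (D) and (T).

Let $e_k=\|x_k-x_*\|$ and $H=\nabla^2f(x_*)$, and define

$$\delta_k=\frac{\|(B_k-H)s_k\|}{\|s_k\|}.$$

We will refer to the following conditions.

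*Assumptions.*

**(A1)** The function $f$ is twice continuously differentiable on $R^n$, $\nabla f(x_*)=0$, $H$ is positive definite, and $\nabla^2f$ is Lipschitz continuous near $x_*$.

**(A2)** The level set $D=\{x:f(x)\le f(x_0)\}$ is convex and contains $x_*$, and $\nabla^2f\succeq\mu I$ on $D$ for some $\mu>0$.

**(A3)** The run satisfies $x_k\to x_*$, $\delta_k\to0$, $B_{k+1}-B_k\to0$, and $mI\preceq B_k\preceq MI$ for some constants $0<m\le M$.

Condition (A3) is an intermediate statement that will be proved for the updates (1.2). Under (A1), the quantities $e_k$, $\|g_k\|$, and $h_k=(f(x_k)-f(x_*))^{1/2}$ are within constant factors of one another near $x_*$, and there

$$\|y_k-Hs_k\|\le C(e_k+e_{k+1})\|s_k\|. \tag{2.2}$$

Under (A2) the set $D$ is compact.

We begin with a form of the Cauchy decrease condition that involves $B$ only through its action on the step. For a trial step $s$ with radius $\Delta$, let

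$$a=\frac{\|Bs\|^2}{s^TBs},\qquad b=\frac{s^TBs}{\|s\|^2},\qquad t=\frac{\|g\|}{\Delta}.$$

Then $b\le\|Bs\|/\|s\|=\sqrt{ab}\le a\le\|B\|$. The values for $s_k$ and $\Delta_k$ are denoted by $a_k$, $b_k$, and $t_k$.

**LEMMA 2.1.** *For each of the four rules,*

$$s^TBs\le-g^Ts\le2\,\mathrm{pred}(s), \tag{2.3}$$

$$\|g\|^2\le50(a+t)\,\mathrm{pred}(s). \tag{2.4}$$

*If $\|s\|<0.8\Delta$, then $t\le a$. If $s'$ is a trial step for the radius $\Delta/\tau_1$, then $\mathrm{pred}(s)\le\mathrm{pred}(s')$.*

*Proof.* The second inequality in (2.3) follows from the first.

For (H) and (S) there is $\lambda\ge0$ such that $g+(B+\lambda I)s$ is orthogonal to $s$ and to $g$, and $\|s\|\ge0.8\Delta$ if $\lambda>0$. Orthogonality to $s$ gives $-g^Ts=(b+\lambda)\|s\|^2$. This implies (2.3) and $\lambda\le1.25t$. Orthogonality to $g$ gives

$$\|g\|^2\le\|(B+\lambda I)s\|^2=(ab+2\lambda b+\lambda^2)\|s\|^2\le(a+\lambda)(b+\lambda)\|s\|^2, \tag{2.5}$$

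and (2.4) follows.

For (D) and (T), all vertices lie in the convex set $\{z:z^TBz+g^Tz\le0\}$, which proves (2.3). If $s$ is on the first edge and $\|s\|=\Delta$, then $2\,\mathrm{pred}(s)\ge-g^Ts=\|g\|^2/t$. Otherwise $s$ is a convex combination of nonzero vertices. Each such vertex $z$ has $-g^TBz$ equal to $\|g\|^2$ or $\zeta\|g\|^2$. Hence $\|Bs\|\ge0.2\|g\|$, and $\|g\|^2\le25a\,s^TBs\le50a\,\mathrm{pred}(s)$.

If $\|s\|<0.8\Delta$, then $s$ is $p(0)$ or a nonzero conjugate gradient iterate. Thus $-g^TBs=\|g\|^2$, and $\|g\|\le\|Bs\|\le a\Delta$.

The last assertion is clear for (D), (S), and (T). For (H), either $s'=p(0)$, or $s'$ maximizes pred over the ball of radius $\|s'\|\ge\theta\Delta/\tau_1\ge\Delta$. □

For fixed $k$ and small $\Delta$, (2.4) gives $\mathrm{pred}_k(s)\ge c\Delta$, while $\mathrm{ared}_k(s)-\mathrm{pred}_k(s)=O(\Delta^2)$. Each iteration therefore ends with an accepted step. The next lemma shows that on average the radius is not too small.

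**LEMMA 2.2.** *Suppose that* (A1) *holds, the iterates are bounded, and one of the four rules is used.*

(a) *If $\sum_{j<k}a_j=O(k)$, then $\liminf\|g_k\|=0$. If also $x_k\to x_*$, then $\sum e_k<\infty$.*

(b) *If $\{a_k\}$ is bounded and $x_k\to x_*$, then $\{t_k\}$ is bounded, and there is $q\in(0,1)$ such that $\|g_j\|\le Cq^{j-k}\|g_k\|$ for all large $k$ and all $j\ge k$.*

*Proof.* Let $L$ be an upper bound for all $\|g_k\|$, and for $\|\nabla^2f\|$ within distance one of the convex hull of the iterates.

A trial step with $\rho_k(s)\le0.75$ satisfies $\mathrm{pred}_k(s)\le2L\|s\|^2$. For $\|s\|>1$ this follows from $\mathrm{pred}_k(s)\le L\|s\|$. For $\|s\|\le1$ it follows from

$$\tfrac14\mathrm{pred}_k(s)\le\mathrm{pred}_k(s)-\mathrm{ared}_k(s)\le\tfrac12L\|s\|^2.$$

Apply this either to $s_k$ or to the last rejected step of iteration $k$. By Lemma 2.1,

$$\mathrm{pred}_k(s_k)\le2L\Delta_k^2/\tau_1^2\quad\text{if iteration $k$ contains a rejection or }\rho_k(s_k)\le0.75. \tag{2.6}$$

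In these cases (2.4) gives $t_k^2\le\Lambda(a_k+t_k)$ with $\Lambda=100L/\tau_1^2$, and hence

$$t_k\le\Lambda+a_k. \tag{2.7}$$

By Lemma 2.1, (2.7) also holds if $\|s_k\|<0.8\Delta_k$.

If iteration $k+1$ contains a rejection, then (2.7) bounds $t_{k+1}$. Otherwise $\Delta_{k+1}=\bar\Delta_{k+1}$, and we use $\|g_{k+1}\|\le(t_k+L)\Delta_k$. If Step 5 enlarged the radius, then $t_{k+1}\le(t_k+L)/\tau_2$. If it did not, then (2.7) holds at $k$, and $t_{k+1}\le(\Lambda+a_k+L)/\tau_1$. In every case

$$t_{k+1}\le t_k/\tau_2+C(1+a_k+a_{k+1}). \tag{2.8}$$

Moreover, by (2.4),

$$f(x_k)-f(x_{k+1})\ge\frac{\eta\|g_k\|^2}{50(a_k+t_k)}. \tag{2.9}$$

In case (a), summing (2.8) gives $\sum_{j<k}(a_j+t_j)=O(k)$. The Cauchy–Schwarz inequality then gives $\sum_{j<k}(a_j+t_j)^{-1}\ge ck$. Since $\{f(x_k)\}$ is bounded below, $\liminf\|g_k\|=0$. If $x_k\to x_*$, then (2.9) implies

$$h_{k+1}^2\le h_k^2\exp\bigl(-c/(a_k+t_k)\bigr)$$

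for large $k$, so $h_k$ and $e_k$ converge r-linearly.

In case (b), (2.8) shows that $\{t_k\}$ is bounded. The last display then gives $h_{k+1}\le qh_k$ for large $k$. □

We can now prove global convergence. The trace argument is that of Powell [1976] and Byrd, Nocedal, and Yuan [1987]. For $\bar\phi>0$ the latter paper relies on the Wolfe curvature condition, whose role is taken here by the enlargement of the radius.

**THEOREM 2.3.** *Suppose that* (A1) *and* (A2) *hold and that $B_0$ is positive definite. Let Algorithm* 2.1 *use either the update* (1.2) *with rule* (H)*, or the BFGS update with any of the four rules. Then $x_k\to x_*$.*

*Proof.* Suppose not. Since $f(x_k)$ decreases, (A2) implies $\inf\|g_k\|>0$. With $L$ as above, $y_k=J_ks_k$ for an average Hessian $J_k$ satisfying $\mu I\preceq J_k\preceq LI$. No update is skipped, and taking the trace of (1.2) gives

$$0<\operatorname{tr}B_{k+1}\le\operatorname{tr}B_k+L-a_k+\bar\phi\left(\sqrt{a_k}+\frac L\mu\sqrt{b_k}\right)^2.$$

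If $\bar\phi=0$ or $b_k/a_k\to0$, this yields $\sum_{j<k}a_j=O(k)$, and Lemma 2.2(a) gives a contradiction. It remains to prove that $b_k/a_k\to0$ under rule (H).

Let $\gamma_k=-g_k^Ts_k/\|s_k\|=(b_k+\lambda_k)\|s_k\|$. By (2.5),

$$\frac{b_k}{a_k}\le\frac{b_k+\lambda_k}{a_k+\lambda_k}\le\frac{\gamma_k^2}{\|g_k\|^2},$$

so it suffices to show that $\gamma_k\to0$. The acceptance test gives $\mathrm{pred}_k(s_k)\to0$. By (A2) and (2.3), $\frac\mu2\|s_k\|^2\le-g_k^Ts_k\le2\,\mathrm{pred}_k(s_k)$, so $s_k\to0$.

Compare $s_{j+1}$ with the step $\sigma s_j/\|s_j\|$. Since $B_{j+1}s_j=y_j$,

$$\mathrm{pred}_{j+1}(s_{j+1})\ge\sigma\left(\gamma_j-L\|s_j\|-\tfrac12L\sigma\right). \tag{2.10}$$

This holds for $\sigma=\|s_{j+1}\|$, and it holds for every $\sigma>0$ if $\lambda_{j+1}=0$. The first choice gives

$$\gamma_{j+1}\ge\gamma_j-L(\|s_j\|+\|s_{j+1}\|). \tag{2.11}$$

Fix $\gamma>0$, and suppose that $j$ is large and $\gamma_j\ge\gamma$. Then $\lambda_{j+1}>0$, since otherwise $\sigma=\gamma/(2L)$ in (2.10) would give $\mathrm{pred}_{j+1}(s_{j+1})\ge\gamma^2/(4L)$. Hence $\|s_{j+1}\|\ge0.8\Delta_{j+1}$, and (2.10) gives

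$$\mathrm{pred}_{j+1}(s_{j+1})\ge\tfrac12\gamma\|s_{j+1}\|>2L\Delta_{j+1}^2/\tau_1^2.$$

By (2.6), iteration $j+1$ contains no rejection and enlarges the radius.

Now suppose that $\gamma_k\ge2\gamma$ for some large $k$. If $\gamma_k,\dots,\gamma_j$ are all at least $\gamma$, then $\Delta_{k+1},\dots,\Delta_{j+1}$ is a geometric progression with ratio $\tau_2$ whose last term is at most $1.25\|s_{j+1}\|$. Therefore

$$\sum_{i=k}^{j+1}\|s_i\|\le C\sup_{i\ge k}\|s_i\|.$$

For $k$ large enough, (2.11) then gives $\gamma_{j+1}\ge\gamma$. By induction the progression continues forever, which contradicts $s_j\to0$. Thus $\gamma_k\to0$. □

The next lemma combines Lemma 2.2 with the trace and determinant function of Byrd and Nocedal [1989]. It does not require convexity.

**LEMMA 2.4.** *Suppose that* (A1) *holds, $B_0$ is positive definite, and Algorithm* 2.1 *uses* (1.2) *with any of the four rules. If $x_k\to x_*$, then* (A3) *holds, $\sum e_k<\infty$, and $\sum\delta_k^2<\infty$.*

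*Proof.* By (2.2), no update is skipped for large $k$. Formula (1.2) remains valid for

$$\tilde B_k=H^{-1/2}B_kH^{-1/2},\qquad \tilde s_k=\frac{H^{1/2}s_k}{\|H^{1/2}s_k\|},\qquad \tilde y_k=\frac{H^{-1/2}y_k}{\|H^{1/2}s_k\|}.$$

Let $\tilde b_k=\tilde s_k^T\tilde B_k\tilde s_k$, $\tilde a_k=\|\tilde B_k\tilde s_k\|^2/\tilde b_k$, and $\epsilon_k=e_k+e_{k+1}$. Then $\tilde y_k=\tilde s_k+O(\epsilon_k)$ and $\tilde b_k\le\|\tilde B_k\tilde s_k\|\le\tilde a_k$. The last term of the update has trace $\phi_k(\tilde a_k-\tilde b_k)+O(\epsilon_k\tilde a_k)$. Hence

$$\operatorname{tr}\tilde B_{k+1}\le\operatorname{tr}\tilde B_k+1-\tilde b_k-(1-\bar\phi)(\tilde a_k-\tilde b_k)+C\epsilon_k(1+\tilde a_k). \tag{2.12}$$

For large $k$ the right side is at most $\operatorname{tr}\tilde B_k+2-\frac12(1-\bar\phi)\tilde a_k$. Since $a_k\le\|H\|\tilde a_k$, we obtain $\sum_{j<k}a_j=O(k)$. Lemma 2.2(a) now gives $\sum\epsilon_k<\infty$.

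Let $\psi_k=\operatorname{tr}\tilde B_k-\ln\det\tilde B_k$. Then $\psi_k\ge1$ and $\psi_k\ge\frac12\operatorname{tr}\tilde B_k\ge\frac12\tilde a_k$. Also

$$\det\tilde B_{k+1}\ge\det\tilde B_k\cdot\tilde y_k^T\tilde s_k/\tilde b_k,$$

because equality holds for BFGS and the last term of (1.2) is positive semidefinite. Together with (2.12), this gives

$$\psi_{k+1}\le(1+C\epsilon_k)\psi_k-(\tilde b_k-1-\ln\tilde b_k)-(1-\bar\phi)(\tilde a_k-\tilde b_k).$$

Both subtracted terms are nonnegative. Thus $\{\psi_k\}$ is bounded, which gives the bounds $m$ and $M$, and both terms are summable. In particular $\tilde b_k\to1$ and $\sum(\tilde b_k-1)^2<\infty$. The identity

$$\|(\tilde B_k-I)\tilde s_k\|^2=\tilde b_k(\tilde a_k-\tilde b_k)+(\tilde b_k-1)^2$$

shows that $\sum\delta_k^2<\infty$. Finally, $\tilde B_k\tilde s_k$ and $\tilde y_k$ both differ from the unit vector $\tilde s_k$ by $o(1)$, so (1.2) gives $\tilde B_{k+1}-\tilde B_k\to0$. □

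For a line search method the analysis would now be essentially complete. Here it is not, because (A3) says nothing about rejected steps. Indeed, §3 contains a run that satisfies (A3) and converges only linearly. We first record that an accurate trial step is accepted.

**LEMMA 2.5.** *Suppose that* (A1) *and* (A3) *hold. There is $\varepsilon>0$ such that for all large $k$, every trial step $s$ of iteration $k$ with $\|(B_k-H)s\|\le\varepsilon\|g_k\|$ has $\rho_k(s)>0.75$. In particular, $\rho_k(s_k)>0.75$ for large $k$.*

*Proof.* By (2.3), $\|s\|\le\|g_k\|/m$. The radius of $s$ is at least $\Delta_k$, so (2.4) and Lemma 2.2(b) give $\mathrm{pred}_k(s)\ge c\|g_k\|^2$. By Taylor's theorem,

$$|\mathrm{ared}_k(s)-\mathrm{pred}_k(s)|\le\tfrac12\|s\|\,\|(B_k-H)s\|+C(e_k+\|s\|)\|s\|^2.$$

Hence $|\rho_k(s)-1|\le C(\varepsilon+e_k)$. □

The following lemma is the central step. Under rule (H) let

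$$\ell_k=\inf_{j\ge k}\lambda_j,$$

and under the other rules let $\ell_k=0$.

**LEMMA 2.6.** *Suppose that* (A1) *and* (A3) *hold. Then*

$$\lim_{k\to\infty}\ \sup_{0\le\lambda\le\ell_k}\frac{\|(B_k-H)p_k(\lambda)\|}{\|g_k\|}=0. \tag{2.13}$$

*Proof.* The numbers

$$\omega_k=\sup_{j\ge k}\left(\delta_j+\|B_{j+1}-B_j\|+\frac{\|y_j-Hs_j\|}{\|s_j\|}\right)$$

tend to zero. Fix a large $k$ and $\lambda\in[0,\ell_k]$. For $j\ge k$ let $z_j=-(H+\lambda I)^{-1}g_j$. Put $w_j=1$ if $\lambda=0$, and $w_j=1-\lambda/\lambda_j$ otherwise. Then $0\le w_j\le1$. We claim that

$$z_j=s_j+w_jz_{j+1}+r_j,\qquad (H+\lambda I)r_j=w_j(y_j-Hs_j)+(1-w_j)(B_j-H)s_j. \tag{2.14}$$

Indeed,

$$(H+\lambda I)(z_j-s_j-w_jz_{j+1})=(y_j-Hs_j)-(1-w_j)g_{j+1}-\lambda s_j.$$

This proves the claim if $\lambda=0$. If $\lambda>0$, then the rule is (H), and

$$g_{j+1}+\lambda_js_j=y_j-B_js_j. \tag{2.15}$$

Substituting $\lambda=(1-w_j)\lambda_j$ and (2.15) again gives (2.14).

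Since $z_j\to0$, iterating (2.14) yields

$$z_k=\sum_{j=k}^\infty w_kw_{k+1}\cdots w_{j-1}\,(s_j+r_j), \tag{2.16}$$

where an empty product equals one. For $j\ge k$ we have $\|r_j\|\le\|H^{-1}\|\omega_k\|s_j\|$ and

$$\|(B_k-H)s_j\|\le(\delta_j+\|B_k-B_j\|)\|s_j\|\le(j-k+1)\omega_k\|s_j\|.$$

By (2.3) and Lemma 2.2(b), $\|s_j\|\le\|g_j\|/m\le Cq^{j-k}\|g_k\|$. Therefore

$$\|(B_k-H)z_k\|\le C\omega_k\|g_k\|\sum_{i=0}^\infty(i+1)q^i\le C\omega_k\|g_k\|,$$

with $C$ independent of $\lambda$. Finally,

$$p_k(\lambda)-z_k=-(B_k+\lambda I)^{-1}(B_k-H)z_k,$$

and $\|(B_k+\lambda I)^{-1}\|\le1/m$. This proves (2.13). □

Without its error terms, (2.16) is Newton's interpolation series for the resolvent, with the future multipliers as nodes. The case $\lambda=0$ of the lemma says that the full secant step is eventually accurate even if it is never taken. We now show that it is taken.

**THEOREM 2.7.** *Let Algorithm* 2.1 *use rule* (H), (D), *or* (S)*, with any update, and suppose that* (A1) *and* (A3) *hold. Then only finitely many trial steps are rejected, $s_k=-B_k^{-1}g_k$ for all large $k$, and $e_{k+1}/e_k\to0$.*

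*Proof.* Consider first rule (H). By (2.2) and Lemmas 2.5 and 2.6, there is $K$ such that for every $k\ge K$:

(i) $\rho_k(s_k)>0.75$;

(ii) $\|y_k-B_ks_k\|\le\frac m2\|s_k\|$;

(iii) every trial step $p_k(\lambda)$ with $\lambda\le\ell_k$ is accepted.

Let $k\ge K$, and let $p_{k+1}(\lambda')$ be the first trial step of iteration $k+1$. By (i), either $\bar\Delta_{k+1}=\tau_2\Delta_k$, or $\bar\Delta_{k+1}=\Delta_k$ and $\|s_k\|<0.8\Delta_k$. In both cases $\theta\bar\Delta_{k+1}\ge\|s_k\|$. If $\lambda'>0$, then (2.15) and (ii) give

$$\|s_k\|\le\|p_{k+1}(\lambda')\|\le\frac{\|g_{k+1}\|}{m+\lambda'}\le\frac{\lambda_k+m/2}{m+\lambda'}\|s_k\|.$$

Consequently

$$\lambda'=0\quad\text{or}\quad\lambda'\le\lambda_k-m/2. \tag{2.17}$$

Choose $k\ge K$ with $\lambda_k<\ell_K+m/2$. By (2.17), either $\lambda'=0$ or $\lambda'<\ell_K$. In both cases $\lambda'\le\ell_{k+1}$, so the step is accepted by (iii), and $\lambda_{k+1}=\lambda'$. The definition of $\ell_K$ now excludes $\lambda'<\ell_K$. Hence $\lambda_{k+1}=0$, and the same argument applies with $k+1$ in place of $k$. By induction, the first trial step of every later iteration is the full step, and it is accepted.

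Now consider (D) and (S). Suppose that $s'$ is a rejected step of iteration $k$. We claim that

$$s_k=\alpha p_k(0)-\beta g_k,\qquad s'=\alpha'p_k(0)-\beta'g_k,\qquad \alpha,\alpha'\in[0,1],\quad 0\le\beta'\le C\beta. \tag{2.18}$$

If $g_k$ and $p_k(0)$ are parallel, take $\beta=\beta'=0$. Assume that they are not.

For (D), the coefficient of $-g_k$ is at most $1/m$ on the whole polygon, and it is nonincreasing after the first edge. If $s_k$ is on the first edge, then $\beta=1/t_k\ge c$. Otherwise $\beta'\le\beta$.

For (S), let $\nu_1,\nu_2\in[m,M]$ be the eigenvalues of the quadratic form $B_k$ restricted to the plane. Comparing components in its eigenbasis shows that the step with multiplier $\lambda$ has coefficients

$$\alpha=\frac{\nu_1\nu_2}{(\nu_1+\lambda)(\nu_2+\lambda)},\qquad \beta=\frac{\lambda}{(\nu_1+\lambda)(\nu_2+\lambda)}.$$

The multipliers of $s'$ and $s_k$ satisfy $\lambda'\le\lambda\le1.25t_k\le C$, so $\beta'\le\lambda/m^2\le C\beta$. This proves (2.18).

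By (2.18), (A3), and Lemma 2.6 with $\lambda=0$,

$$\beta\|(B_k-H)g_k\|\le\|(B_k-H)s_k\|+\|(B_k-H)p_k(0)\|=o(\|g_k\|).$$

Hence $\|(B_k-H)s'\|=o(\|g_k\|)$, which contradicts Lemma 2.5 if $k$ is large. There are therefore only finitely many rejections, and the radius is eventually nondecreasing. Since $s_k\to0$, we have $s_k=p_k(0)$ for large $k$.

For all three rules we now have $g_{k+1}=y_k-B_ks_k$ for large $k$. By (2.2),

$$e_{k+1}\le C(\delta_k+e_k+e_{k+1})\,e_k, \tag{2.19}$$

which proves q-superlinear convergence. □

Combining these results gives the main theorem.

**THEOREM 2.8.** *Suppose that* (A1) *holds. Let Algorithm* 2.1 *use the update* (1.2) *and one of the rules* (H), (D), (S)*, with any positive definite $B_0$ and any $\bar\Delta_0>0$. Assume one of the following:*

(a) *condition* (A2) *holds and the rule is* (H);

(b) *condition* (A2) *holds and the update is BFGS;*

(c) *the iterates converge to $x_*$.*

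*Then, unless the algorithm stops, only finitely many trial steps are rejected, $s_k=-B_k^{-1}g_k$ for all large $k$, and*

$$\sum_{k=0}^\infty\left(\frac{e_{k+1}}{e_k}\right)^2<\infty. \tag{2.20}$$

*In particular, $x_k\to x_*$ q-superlinearly, and $e_k\le(C/k)^{k/2}e_0$ for $k\ge1$, with $C$ depending on the run.*

*Proof.* By Theorem 2.3, each of (a) and (b) implies (c). Lemma 2.4 then gives (A3), so Theorem 2.7 applies. Inequality (2.19) and Lemma 2.4 give (2.20). The last bound follows by applying the arithmetic-geometric mean inequality to the first $k$ terms of (2.20). □

Since there are only finitely many rejections, convergence is also q-superlinear when every trial step is counted as an iteration.

## 3. Negative results.

The proof of Theorem 2.7 uses both positive definiteness and the structure of the steps. This section shows that neither can simply be dropped. In both examples $f(x)=\frac12x^THx$, so that $x_*=0$ and

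$$\mathrm{ared}_k(s)-\mathrm{pred}_k(s)=\tfrac12s^T(B_k-H)s. \tag{3.1}$$

The first construction builds on an example of Byrd, Khalfan, and Schnabel [1996] in which an SR1 matrix keeps a false negative eigenvalue. In their example the steps ignore that eigenvalue. Here the exact step follows it and is rejected.

**THEOREM 3.1.** *For any admissible $\eta$, $\tau_1$, and $\tau_2$ there are a strictly convex quadratic on $R^3$, a point $x_0$, a radius $\bar\Delta_0$, a positive definite $B_0$, and $q\in(0,1)$ with the following property. For every sufficiently small $r$, Algorithm* 2.1 *with the SR1 update and exact solutions of* (2.1) *satisfies* (1.4) *at every accepted step, and for all $k\ge1$,*

$$e_k=q^{k-1},\qquad B_k=B_1,$$

*where $B_1$ is indefinite.*

*Proof.* Choose an integer $j\ge1$ with $q=\tau_2\tau_1^j<\frac13$, and let $\nu=q/(1-q)<\frac12$. Put

$$A=\operatorname{diag}(1,-\nu,1),\qquad d=(1,0,0)^T,\qquad u=(0,1,-1)^T,\qquad v=(1,1,1)^T.$$

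On $u^\perp$ we have $z^TAz=z_1^2+(1-\nu)z_2^2$, and on $v^\perp$ we have $z^TAz\ge(1-2\nu)(z_1^2+z_3^2)$. Thus $A$ is positive definite on both planes, and

$$H=A+\kappa uu^T,\qquad B_0=A+\kappa vv^T$$

are positive definite for large $\kappa$. We also take $\kappa$ so large that

$$(\kappa-\nu)(\tau_1^{-2}-1)(1-q)^2\ge1. \tag{3.2}$$

Let $\bar\Delta_0=(1-q)/\tau_2$. The norm of $s_0=-(\lambda I+\kappa vv^T)^{-1}d$ takes every positive value as $\lambda$ ranges over $(0,\infty)$. Choose $\lambda$ so that $\|s_0\|=\bar\Delta_0$, and set $x_0=d-s_0$.

Since $s_0\in\mathrm{span}\{d,v\}=u^\perp$, we have $Hs_0=As_0$ and

$$g_0=d-As_0=-(B_0+\lambda I)s_0.$$

Thus $s_0$ is the exact step. By (3.1), $\rho_0(s_0)\ge1$, so $x_1=d$ and $\bar\Delta_1=1-q$. Moreover,

$$y_0-B_0s_0=-\kappa(v^Ts_0)v,\qquad v^Ts_0=-1/(\lambda+3\kappa)\ne0.$$

Hence (1.4) holds for small $r$, and (1.3) gives $B_1=A$.

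Suppose now that $x_k=\xi d$ with $\xi>0$ and that $B_k=A$. For $\Delta\ge(1-q)\xi=\xi/(1+\nu)$, the multiplier of (2.1) is $\nu$, and the solutions are

$$s=(-(1-q)\xi,\ \pm w,\ 0)^T,\qquad w^2=\Delta^2-(1-q)^2\xi^2.$$

If $\Delta\ge(1-q)\xi/\tau_1$, then (3.2) gives $f(x_k+s)\ge\frac12(\kappa-\nu)w^2\ge f(x_k)$, and the step is rejected.

If $\Delta=(1-q)\xi$, then $w=0$ and $Hs=As$. The step is accepted with ratio one, both sides of (1.4) vanish, and

$$x_{k+1}=q\xi d,\qquad B_{k+1}=A,\qquad \bar\Delta_{k+1}=\tau_2(1-q)\xi=\tau_1^{-j}(1-q)q\xi.$$

The next iteration therefore rejects exactly $j$ steps and then accepts the step for the radius $(1-q)q\xi$. The result follows by induction. □

The number of rejections per iteration is bounded. Convergence is therefore not $p$-step superlinear for any $p$, whichever way the steps are counted. The function and the matrices satisfy the assumptions of Byrd, Khalfan, and Schnabel [1996]. Hence their Theorem 2.7 on the rate, and their Theorem 2.8 on positive semidefiniteness, both fail under limited updating.

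Started from $x_1$ and $B_1$, the same run is produced by any update that leaves $B_k$ unchanged when $y_k=B_ks_k$. This includes the Powell symmetric Broyden (PSB) update.

The second example has positive definite matrices and satisfies (A3).

**THEOREM 3.2.** *Let $\tau_1\tau_2=\frac34$ and $\tau_2\le2$. There are a strictly convex quadratic on $R^3$, a point $x_0\ne x_*$, a radius $\bar\Delta_0$, and a positive definite $B_0$ such that Algorithm* 2.1 *with rule* (T) *and any update* (1.2) *has $B_k=B_0$ and $e_k=(\frac34)^ke_0$ for all $k$.*

*Proof.* Let

$$B=B_0=\operatorname{diag}(1,13,26),\qquad x_0=(104,10,3)^T,\qquad u=(3,0,-104)^T,$$

and let $H=B+\kappa uu^T$ and $Q=\operatorname{diag}(1,-1,1)$. Since $u^Tx_0=0$, neither $f(x_0)$ nor $g=g_0=26(4,5,3)^T$ depends on $\kappa$. Direct calculation gives

$$(g^Tg,\ g^TBg,\ g^TB^2g)=26^2(50,\ 575,\ 10325).$$

Denote the conjugate gradient iterates by $z_1=-\frac{50}{575}g$, $z_2$, and $z_3=-x_0$. Consider

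$$\hat s=\tfrac34Qx_0-x_0=\left(-26,-\tfrac{35}2,-\tfrac34\right)^T=\tfrac1{104}(Bg-27g).$$

Its residual $g+B\hat s=\frac34Qg$ is orthogonal to $g$. Thus $z_1$, $\hat s$, and $z_2$ all lie on the line

$$\{s\in\mathrm{span}\{g,Bg\}:g^T(g+Bs)=0\}.$$

The affine function $g^TB(g+Bs)/26^2$ takes the values $-7425/23$, $-225/4$, and $0$ at these three points. Hence $\hat s$ lies strictly between $z_1$ and $z_2$.

The relative residual $\|g+Bs\|/\|g\|$ equals $\sqrt{297/529}\in(\frac12,\frac34)$ at $z_1$ and $\frac34$ at $\hat s$. By convexity it exceeds $\frac34$ at $z_2$. The residual test in (T) is therefore not met at $z_1$ or $z_2$.

Next, $u^Tz_1>0$ and $u^T\hat s=0$, so $u^Tz_2<0$. Also $u^Tz_3=0$. It follows that $u^Ts<0$ at every point of the polygon strictly between $\hat s$ and $z_3$.

Take $\bar\Delta_0=\|\hat s\|/\tau_1$. Since $\|\hat s\|<32$ and $\tau_1\ge\frac38$, we have $\|\hat s\|<\bar\Delta_0<\|z_3\|$. The first trial step $s'$ thus satisfies $u^T(x_0+s')\ne0$. It does not depend on $\kappa$, so it is rejected when $\kappa$ is large. The second trial step is $\hat s$. Since $H\hat s=B\hat s$, it is accepted with ratio one, and

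$$x_1=\tfrac34Qx_0,\qquad B_1=B,\qquad \bar\Delta_1=\tau_2\|\hat s\|=\tfrac34\bar\Delta_0.$$

The reflection $Q$ commutes with $B$ and $H$. Each later iteration is therefore a reflected and scaled copy of the preceding one. □

## 4. Results with a random reduction factor.

In both examples the radius jumps from a value where the step is very bad to one where the model is exact. Between these values lie steps that would be accepted and would also expose the error in $B_k$. A random reduction finds such steps with positive probability.

**ALGORITHM 4.1.** Proceed as in Algorithm 2.1, but in Step 3 multiply $\Delta$ by a factor drawn uniformly from $(\tau_1,1)$, independently of the past.

In this section $B_k$ may be indefinite. The step $s(\Delta)$ is either the exact solution of (2.1) or is given by (T), with the following conventions.

- In (T), a conjugate direction of nonpositive curvature is followed forward to the boundary.
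- If the exact solution is not unique and $B$ is positive semidefinite, we take the solution of least norm.
- If it is not unique and $B$ has a negative eigenvalue, we take $-(B-\lambda_{\min}(B)I)^+g+wz$ with $w\ge0$. Here $z$ is an eigenvector for $\lambda_{\min}(B)$ that does not depend on $\Delta$.

All choices are assumed to be measurable. Both kinds of step have the standard properties

$$\mathrm{pred}(s(\Delta))\ge\tfrac12\|g\|\min\{\Delta,\|g\|/\|B\|\}, \tag{4.1}$$

$$\|s(\Delta)\|<\Delta\ \Longrightarrow\ \|g+Bs(\Delta)\|\le\chi(\|g\|)\|g\|\ \text{ and }\ s(\Delta')=s(\Delta)\text{ for all }\Delta'>\Delta. \tag{4.2}$$

They also satisfy $s(\Delta)^T(s(\Delta')-s(\Delta))\ge0$ for $\Delta<\Delta'$. For exact steps this holds because each component in an eigenbasis of $B$ keeps its sign and is nondecreasing in magnitude. For (T) it holds because any two conjugate gradient directions have positive inner product. Together with (4.2), this gives

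$$\|s(\Delta')-s(\Delta)\|^2\le\Delta'^2-\Delta^2. \tag{4.3}$$

Call iteration $j$ *poor* if $\rho_j(s_j)\le0.75$. Among the first $k$ iterations, let $P_k$ be the number that are poor, and let $N_k$ be the number that contain a rejection.

**LEMMA 4.1.** *Suppose that* (A1) *and* (A2) *hold. With probability one, if the run of Algorithm* 4.1 *is infinite and $\{B_k\}$ is bounded, then $\{t_k\}$ is bounded, $\sum e_k<\infty$, and*

$$|\rho_k(s_k)-1|\le C(\delta_k+e_k),\qquad N_k\le C(1+P_k), \tag{4.4}$$

*where $C$ may depend on the run.*

*Proof.* It suffices to fix an integer $M$ and to consider the run up to the first time that $\|B_k\|>M$. The constants in the next three paragraphs are then deterministic. By (A2), every step that reduces $f$ has $\|s\|\le2\|g_k\|/\mu$.

By (4.1), (4.2), and Taylor's theorem, there is $c_0>0$ such that $\Delta\le c_0\|g_k\|$ implies $\rho_k(s(\Delta))>0.75$ and $\|s(\Delta)\|=\Delta$. In particular, every iteration ends almost surely. The case distinction used for (2.8) gives

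$$t_{k+1}\le\max\{(t_k+L)/\tau_2,\ (c_0^{-1}+L)/\tau_1\},$$

where $L$ bounds $\|\nabla^2f\|$ on $D$. Thus $\{t_k\}$ is bounded, and $\mathrm{pred}_k(s_k)\ge c\|g_k\|^2$ by (4.1). It follows that $h_k$ converges q-linearly. The first inequality in (4.4) follows as in Lemma 2.5.

When a radius $\Delta$ is rejected, define $R(\tau)=\rho_k(s(\tau\Delta))$ for $\tau\in[\tau_1,1]$. Call the rejection *critical* if $R(\tau)>0.75$ for some such $\tau$. This is determined before the next factor is drawn. The corresponding step differs from $s(\Delta)$, so it is on the boundary by (4.2), and it reduces $f$. Hence a critical rejection has

$$c_0\|g_k\|<\Delta\le2\|g_k\|/(\mu\tau_1).$$

On the ball of radius $\Delta$, the functions $\mathrm{ared}_k$ and $\mathrm{pred}_k$ are therefore bounded in magnitude by $C\|g_k\|^2$ and have Lipschitz constant $C\|g_k\|$. Also $\mathrm{pred}_k(s(\tau\Delta))\ge c\|g_k\|^2$. By (4.3),

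$$|R(\tau)-R(\tau')|\le C|\tau-\tau'|^{1/2}.$$

Since $R$ takes a value above $0.75$ and $R(1)<0.1$, there is an interval of length at least $c$ on which $0.1<R<0.75$. Thus, with conditional probability at least some $c_1>0$, the trial step after a critical rejection is accepted and the iteration is poor.

Let $X_i$ be the indicator of this outcome after the $i$th critical rejection, with $X_i=1$ if there is no such rejection. The strong law for bounded martingale differences gives

$$\liminf_{i\to\infty}\frac{X_1+\dots+X_i}{i}\ge c_1\quad\text{almost surely}.$$

The number of critical rejections in the first $k$ iterations is therefore $O(1+P_k)$. Finally, if an iteration contains a rejection and is not poor, then its last rejection is critical. This proves the second inequality in (4.4). □

**THEOREM 4.2.** *Suppose that* (A1) *and* (A2) *hold, and let Algorithm* 4.1 *use exact or truncated conjugate gradient steps. With probability one, either the algorithm stops at $x_*$ or the following statements hold.*

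(a) *For the BFGS update with positive definite $B_0$, only finitely many steps are rejected and $e_{k+1}/e_k\to0$.*

(b) *For the PSB update the same is true, provided that $\{B_k\}$ is bounded.*

(c) *For the SR1 update, $e_k^{1/k}\to0$, provided that $\{B_k\}$ is bounded and* (1.4) *holds at every accepted step.*

*Proof.* Consider (a). Lemma 2.2, the BFGS case of Theorem 2.3, and Lemma 2.4 use Step 3 only through (2.6). That inequality still holds, because the last rejected radius lies between $\Delta_k$ and $\Delta_k/\tau_1$ and $\mathrm{pred}(s(\Delta))$ is nondecreasing. Hence $\{B_k\}$ is bounded and $\delta_k\to0$. Lemma 4.1 thus applies in all three cases.

In case (b), let $J_k$ be the average Hessian along $s_k$, and let $\Pi_k=I-s_ks_k^T/\|s_k\|^2$. The PSB update satisfies $B_{k+1}-J_k=\Pi_k(B_k-J_k)\Pi_k$. As in Broyden, Dennis, and Moré [1973], it follows that

$$\|B_{k+1}-H\|_F^2\le\|B_k-H\|_F^2-\delta_k^2+Ce_k.$$

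Since $\sum e_k<\infty$, again $\delta_k\to0$.

In cases (a) and (b), (4.4) now shows that $P_k$ and $N_k$ are bounded. The radius is eventually nondecreasing, so $\|s_k\|<\Delta_k$ for large $k$. For any update, (4.2), (2.2), and the identity $g_{k+1}=(g_k+B_ks_k)+(y_k-B_ks_k)$ give

$$h_{k+1}\le C\bigl(\chi(\|g_k\|)+\delta_k+e_k\bigr)h_k\quad\text{whenever }\|s_k\|<\Delta_k. \tag{4.5}$$

This proves (a) and (b).

For (c) we use Lemma 3.2 of Khalfan, Byrd, and Schnabel [1993], in the form of Lemma 2.3 of Byrd, Khalfan, and Schnabel [1996]. For convergent iterates and bounded SR1 matrices satisfying (1.4), it gives the following. For each $p$ there are $K$ and $C_p$ such that any indices $K\le k_1<\dots<k_{n+1}\le k_1+p$ satisfy

$$\min_i\delta_{k_i}\le C_p\max_i\,(e_{k_i}+e_{k_i+1})^{1/n}.$$

Fix a small $\varepsilon>0$. Any sufficiently late block of $p$ consecutive indices then contains at most $n$ indices with $\delta_k>\varepsilon$. Since $p$ is arbitrary, these indices have density zero.

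Call iteration $k$ *regular* if it is not poor, contains no rejection, and has $\delta_k\le\varepsilon$. By (4.4), the regular iterations have density one. In a late regular iteration, either the step is on the boundary and the radius is enlarged, or (4.5) gives $h_{k+1}\le C\varepsilon h_k$ and the radius is not reduced. Here $C$ is independent of $\varepsilon$. As in Lemma 2.6 of Byrd, Khalfan, and Schnabel [1996], for small $\varepsilon$ both alternatives give

$$\frac{h_{k+1}}{\bar\Delta_{k+1}}\le\frac1{\tau_2}\,\frac{h_k}{\bar\Delta_k}.$$

The ratio $h_k/\bar\Delta_k$ is bounded over the whole run, and $\|s_k\|\le Ch_k$. There is therefore an integer $p_0$ such that $\|s_k\|<\Delta_k$ whenever $k$ is large and iterations $k-p_0,\dots,k$ are regular. Such indices $k$ have density one. At these indices $h_{k+1}\le C\varepsilon h_k$, and at all others $h_{k+1}\le h_k$. Hence $\limsup h_k^{1/k}\le C\varepsilon$, and letting $\varepsilon\to0$ proves (c). □

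The rate in part (c) is measured in accepted steps, that is, in gradient evaluations. We do not claim it for function evaluations. The results of this paper are asymptotic, and they do not cover the DFP update. The examples in §3 use specially chosen data, and we do not know whether those two deterministic methods converge superlinearly for almost every initial radius.
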